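# Learning Exponentially Many Conjunctive Precursors Without an Active Set: Two-Sided Certificates and a Single NP-Hard Weight

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical-task numerical conjunctive feature learning (HTNL) forecasts events from the counts of all keyword conjunctions, under an $\ell_{p,1}$ penalty with weights $a^{|v|}$. Its known guarantee is a sufficient condition for optimality and a running time polynomial in the size of an active set, which can be exponential. We give an optimality test that is necessary as well as sufficient, up to any relative error, and an algorithm that needs no active set. For every fixed $a\ne1$, both run in quasi-polynomial time. This includes $a<1$, where the algorithm is randomized and where even a 2-approximate solution can require exponentially many nonzero weights. For $a=1$ and messages with at most $L$ keywords, the logarithm of the running time is $L^{1-1/p}$ times a polylogarithmic factor. Approximation is NP-hard at this weight, and the exponent $1-1/p$ is optimal under the Exponential Time Hypothesis (ETH).

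**Index Terms**—conjunctive feature learning, hierarchical kernel learning, duality gap, noise operators, computational complexity

## 1 Introduction

Words that appear together in a message can say more about a coming protest or outbreak than any one of them does alone. Zhao, Chen and Ye [1] built the HTNL model on this observation. The model has one feature for every set of keywords, and its hierarchical penalty is governed by an exponent $p\in(1,2]$ and a weight $a>0$. Their main result [1, Theorems 2 and 3] is a condition, checkable in polynomial time, under which a solution supported on an active set has a small duality gap. The resulting algorithm is polynomial in the size of the final active set.

Three difficulties remain. **1) The test is one-sided.** When it fails, the candidate may nevertheless be optimal. **2) The active set is uncontrolled.** The analysis allows it to contain exponentially many conjunctions. **3) Solutions can be dense.** For $a<1$ we show that this exponential size is unavoidable, so no better rule for selecting features can remove it.

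This paper resolves all three. Let $n$ be the input size, $L$ the largest number of keywords in a message, $\varepsilon$ the relative accuracy, and $\Lambda=\log^2n+\log(1/\varepsilon)$. The contributions are as follows.

- **A two-sided optimality test.** For every $a>0$ and every dual candidate, we compute its actual suboptimality, up to a factor $1+\varepsilon$ and an additive $\varepsilon$ fraction of the optimum.
- **A quasi-polynomial algorithm for dense solutions.** For $a<1$, testing and learning take randomized time $n^{O(\Lambda)}$. Every method that lists its features needs time $2^{\Omega(L)}$ in the worst case.
- **The optimal exponent at the critical weight.** For $a=1$, testing and learning take time $n^{O(\Lambda L^{1-1/p})}$. The problem is NP-hard, and under ETH it needs time $\exp(L^{1-1/p}/\operatorname{polylog}L)$.

For $a>1$, which includes the value $a=2$ used in the experiments of [1], a short truncation argument gives time $n^{O(\Lambda)}$. We include this case to complete the classification; the main work concerns $a\le1$. It follows that, unless NP has randomized quasi-polynomial algorithms, approximating HTNL is NP-hard for exactly one value of $a$.

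Section 2 discusses earlier work and Section 3 states the problem. Section 4 develops the structure of the model, Section 5 gives the algorithm and the main theorem, and Section 6 gives the lower bounds. Section 7 concludes, and the proofs are in the appendices.

## 2 Related Work

**Hierarchical kernel learning.** Bach [2] introduced the penalty for $p=2$, together with the active set method and its sufficient condition. Jawanpuria, Nath and Ramakrishnan [3], [4] extended it to $p<2$, rule ensembles and multiple tasks. HTNL [1] adds message counts and geographical groups. The running times in all of these works depend on the final active set. Song, Cai and Zhao [5] compare solvers for HTNL. They show, for independent keywords, that admission scores decay exponentially with conjunction length, and they identify active set expansion as the obstacle common to all the solvers.

**Other exponentially large models.** Safe pruning [6] discards interactions in the lasso by using the monotonicity of their counts. Randomized mirror descent [7] samples from exponentially many kernels under a penalty without overlapping groups. In HTNL a single feature can lie in exponentially many groups.

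**Techniques.** The halving argument in Lemma 2 is adapted from the partial identification method of Wigderson and Yehudayoff [8]. Related inequalities for sparse functions appear in [9], [10]. Tensorizing a two-point inequality and diagonalizing a noise operator are standard tools [11]. Estimating a low-degree Fourier expansion by sampling is due to Linial, Mansour and Nisan [12], and Gopalan, Kalai and Klivans [13] ran subgradient descent with Fourier approximations of the gradients. Our outer loop is a regularized cutting-plane method in the style of [14]. The new step is a change of variables under which the hierarchical penalty, for $a<1$, is expressed through noise operators.

## 3 Problem Formulation

Let $V$ be the vocabulary, $S$ the set of locations, and $G$ a partition of $S$ into neighborhoods. A message is a subset of $V$. Sample $(s,t)$ consists of a multiset $X_{s,t}$ of messages and a label $y_{s,t}\in\{-1,1\}$. For $u\subseteq V$, the feature $\phi_u(X)$ counts the messages of $X$ that contain $u$.

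The weights are $W=(W_u)_{u\subseteq V}$ with $W_u\in\mathbb R^S$. Put $|z|_G=\sum_{g\in G}\|z_g\|_2$ for $z\in\mathbb R^S$. The scalar penalty and the HTNL penalty are

$$
\omega(w)=\sum_{v\subseteq V}a^{|v|}\Big(\sum_{u\supseteq v}|w_u|^p\Big)^{1/p},
\qquad
\Omega(W)=\omega\big((|W_u|_G)_u\big).
$$

Both are norms, and setting a weight to zero increases neither. With the normalization of the dual in [1], the objective is

$$
P(W,b)=C\sum_{s,t}\max\Big\{0,\,1-y_{s,t}\Big(\sum_uW_{u,s}\phi_u(X_{s,t})+b_s\Big)\Big\}+\tfrac12\Omega(W)^2 .
$$

Let $\mathcal A$ be the set of $\alpha$ with $0\le\alpha_{s,t}\le C$ and $\sum_t\alpha_{s,t}y_{s,t}=0$ for every $s$. Fenchel duality gives $\mathrm{OPT}:=\min P=\max_{\mathcal A}D$, where

$$
D(\alpha)=\|\alpha\|_1-\tfrac12\Theta(\alpha)^2,
\qquad
\Theta(\alpha)=\max_{\Omega(W)\le1}\sum_{s,t,u}\alpha_{s,t}y_{s,t}W_{u,s}\phi_u(X_{s,t}).
$$

**Table 1: Notation**

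| Symbol | Meaning |
|---|---|
| $x_1,\dots,x_N$ | the distinct messages |
| $L\ge1$ | the largest message length |
| $n$ | the input size, including the bits of $C$ |
| $q$ | $p/(p-1)$ |
| $d$ | $N\lvert S\rvert$ |
| $\mathcal T$ | $n^{O(\Lambda)}$ if $a\ne1$, and $n^{O(\Lambda L^{1/q})}$ if $a=1$ |

Throughout, $a$ and $p$ are fixed rationals, implied constants may depend on them, and $0<\varepsilon\le1/10$. We count arithmetic operations on reals, including fixed powers. Explicit convex programs are solved by the ellipsoid method [15], and rational convex quadratic programs are solved exactly in polynomial time [16].

## 4 Model

### 4.1 Product structure of the penalty

For a single keyword the penalty is

$$\psi(w_0,w_1)=(|w_0|^p+|w_1|^p)^{1/p}+a|w_1|.$$

**Lemma 1.** *(a) If $w_u=\prod_{j\in u}w_{j,1}\prod_{j\notin u}w_{j,0}$, then $\omega(w)=\prod_j\psi(w_{j,0},w_{j,1})$.*

*(b) Suppose that $r\ge1$ and $m_0,m_1>0$ satisfy $(m_0w_0^r+m_1w_1^r)^{1/r}\le\psi(w_0,w_1)$ for all $w_0,w_1\ge0$. Then for every $x\subseteq V$ and every $w$,*

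$$\Big(\sum_{u\subseteq x}m_0^{|x|-|u|}m_1^{|u|}|w_u|^r\Big)^{1/r}\le\omega(w).$$

The proof is in Appendix A. Define

$$\rho=\max_{\tau\ge0}\frac{1+\tau}{\psi(1,\tau)}\in[1,2].$$

If $a\ge1$, then $\rho=1$ and we take $\tau=0$. If $a<1$, the ratio equals $1$ at zero, has derivative $1-a>0$ there, and tends to $1/(1+a)$ at infinity. In that case $\rho>1$, and we fix a maximizer $\tau>0$. In both cases put $Z=\psi(1,\tau)=(1+\tau)/\rho\ge1$.

### 4.2 Attainable scores

The loss depends on $W$ only through the normalized message scores

$$(EW)_i=\rho^{-|x_i|}\sum_{u\subseteq x_i}W_u\in\mathbb R^S .$$

Let $\mathcal B=\{EW:\Omega(W)\le1\}\subseteq\mathbb R^d$, and let $\theta(\sigma)=\max_{f\in\mathcal B}\langle\sigma,f\rangle$. Then $\Theta(\alpha)=\theta(\sigma(\alpha))$, where

$$\sigma(\alpha)_{i,s}=\rho^{|x_i|}\sum_t\alpha_{s,t}y_{s,t}\cdot(\text{multiplicity of }x_i\text{ in }X_{s,t}).$$

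The next lemma limits how much distinct messages can cancel one another. It is the reason we obtain relative error with no dependence on the magnitude of $C$ or of $\rho^L$.

**Lemma 2.** *Let $Q=2d\,(4(2+a)N)^{\log_2N}$. Then $\|\sigma\|_1/Q\le\theta(\sigma)\le\|\sigma\|_1$ for all $\sigma$. Equivalently,*

$$[-1/Q,1/Q]^d\subseteq\mathcal B\subseteq[-1,1]^d.$$

The proof is in Appendix B. Note that $\log(Q/\varepsilon)=O(\Lambda)$.

### 4.3 Short conjunctions suffice when $a\ge1$

**Lemma 3.** *Let $a\ge1$, and let $k$ be the least integer with $(a+L^{-1/q})^k\ge4Q/\varepsilon$. Let $\mathcal U_k$ consist of the sets of size at most $k$ that are contained in a message. For every $W$ there is a $W'$ supported on $\mathcal U_k$ with $EW'=EW$ and $\Omega(W')\le(1+\varepsilon)\Omega(W)$.*

The proof is in Appendix C. Here $k=O(\Lambda)$ for $a>1$ and $k=O(\Lambda L^{1/q})$ for $a=1$. Hence $|\mathcal U_k|\le N(L+1)^k\le\mathcal T$.

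### 4.4 The penalty as a noise operator when $a<1$

Assume $a<1$, and put

$$Y=(1+\tau^p)^{1/p},\qquad \pi=\frac{\tau}{1+\tau},\qquad \pi'=\frac{a\tau}{Z},\qquad \xi=\frac{\tau^p}{Y^p}.$$

Then $1-\pi'=Y/Z$. The first-order condition for $\tau$ is $1/(1+\tau)=(\tau^{p-1}Y^{1-p}+a)/Z$. Multiplying it by $\tau$ gives

$$\pi=\pi'+(1-\pi')\xi.\tag{1}$$

Given a message $x$, form $v\subseteq x$ by including each keyword independently with probability $\pi'$. Then form $u\supseteq v$ by adding each remaining keyword of $x$ independently with probability $\xi$. By (1), $u$ contains each keyword of $x$ independently with probability $\pi$.

Write $\nu_x$ and $\mu_x$ for the laws of $v$ and $u$. For $u,v\subseteq x$, define

$$(T_xw)(v)=\mathbb E[w(u)\mid v],\qquad R_x(u)=\tau^{|u|}Z^{-|x|}.$$

Substituting the definitions gives, for $v\subseteq u\subseteq x$,

$$R_x(u)=\rho^{|x|}\mu_x(u),\qquad a^{p|v|}R_x(u)^p=\nu_x(v)^p\Pr[u\mid v].\tag{2}$$

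**Lemma 4.** *There is an $r\in(1,2]$, depending only on $a$ and $p$, such that for all $x$ and $w$,*

$$\big(\mathbb E_{u\sim\mu_x}|w_u/R_x(u)|^r\big)^{1/r}\le\omega(w).$$

The proof is in Appendix D.

We next combine the messages. Let $\mathcal V_0$ be the family of sets contained in some message. Weights outside $\mathcal V_0$ affect no score and are set to zero. For $u\in\mathcal V_0$, let $i(u)$ be the first index of a shortest message containing $u$. Abbreviating the subscript $x_i$ to $i$, put

$$\mu(u)=\mu_{i(u)}(u),\qquad\nu(u)=\nu_{i(u)}(u),\qquad R(u)=R_{i(u)}(u).$$

The measures $\mu$ and $\nu$ have mass at most $N$, and $\nu_i\le\nu$ for every $i$. A sum against $\mu$ has an unbiased estimator: draw $i$ uniformly, draw $u\sim\mu_i$, and use the weight $N\mathbf 1[i(u)=i]$. The same construction works for $\nu$.

Substitute $W_u=R(u)h(u)$. By (2),

$$
(EW)_i=\sum_u\mu(u)e_i(u)h(u),\qquad
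\Omega(W)=\sum_v\nu(v)\big[(K|h|_G^p)(v)\big]^{1/p},\tag{3}
$$

where $e_i(u)=\rho^{|x_{i(u)}|-|x_i|}\mathbf 1[u\subseteq x_i]\in[0,1]$ and

$$(Kw)(v)=\sum_{i:\,v\subseteq x_i}\Big(\frac{\nu_i(v)}{\nu(v)}\Big)^p\,T_i\big(w\,\mathbf 1[i(\cdot)=i]\big)(v).$$

**Lemma 5.** *The operator $K:L^2(\mu)\to L^2(\nu)$ has norm at most $N$. Let $M\ge2$ and $\eta,\zeta\in(0,1)$, and suppose that a function $w$ with $|w|\le M$ can be evaluated. With $n^{O(\log(NM/\eta))}/\zeta$ operations and evaluations of $w$, one can construct a function that lies within $\eta$ of $Kw$ in $L^2(\nu)$ with probability at least $1-\zeta$. This function can be evaluated within the same time bound, with no further access to $w$. The same holds for the adjoint $K^*$.*

The proof is in Appendix E.

## 5 Optimization Algorithm

### 5.1 Evaluating the dual norm

The condition in [1] estimates the dual norm from above. We approximate the norm itself and also find a nearly maximizing direction.

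**Theorem 1.** *Given $\sigma\in\mathbb R^d$ and $\zeta\in(0,1)$, one can find in time $\mathcal T\zeta^{-O(1)}$, with probability at least $1-\zeta$, a vector $f\in\mathcal B$ with*

$$\theta(\sigma)\le(1+\varepsilon)\langle\sigma,f\rangle.$$

*One also obtains a procedure that evaluates any entry of an array $\widetilde W$, where $\Omega(W-\widetilde W)\le\varepsilon$ for some $W$ with $EW=f$ and $\Omega(W)\le1$. For $a\ge1$ the algorithm is deterministic.*

The proof is in Appendix F. For $a<1$ it runs subgradient descent on the function $h$ in (3). Lemma 4 confines $h$ to a bounded box, and Lemma 5 stores each subgradient compactly.

### 5.2 Cutting-plane algorithm

The algorithm maintains a set of score vectors in $\mathcal B$. A single such vector may involve exponentially many conjunctions.

**Algorithm 1: HTNL without an active set**

1. Set $\beta=(\varepsilon/Q)^2$, $F_0=\{0\}$ and $k=0$.
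2. Let $\theta_k(\sigma)=\max_{f\in F_k}|\langle\sigma,f\rangle|$. Find a maximizer $\alpha_k\in\mathcal A$ of
$$D_k(\alpha)=\|\alpha\|_1-\tfrac12\theta_k(\sigma(\alpha))^2-\tfrac\beta2\|\sigma(\alpha)\|_2^2 .$$
Put $\sigma_k=\sigma(\alpha_k)$ and $D_k^*=D_k(\alpha_k)$.
3. Apply Theorem 1 to $\sigma_k$ to obtain $f_k$.
4. If $\langle\sigma_k,f_k\rangle^2\le\theta_k(\sigma_k)^2+\varepsilon D_k^*$, stop. Otherwise set $F_{k+1}=F_k\cup\{f_k\}$, increase $k$, and return to Step 2.

Step 2 is a convex quadratic program. To make its data rational, one may take each $f_k$ rational and round the normalizers $\rho^{|x_i|}$ in $E$ and $\sigma$ up to integers. This at most doubles $Q$ and keeps $e_i\in[0,1]$, so the proofs are unaffected.

### 5.3 Theoretical analysis

**Theorem 2 (main theorem).** *Fix $a>0$ and $p\in(1,2]$. On every HTNL instance, both tasks below can be performed in time*

$$n^{O(\log^2n+\log(1/\varepsilon))}\quad\text{if }a\ne1,
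\qquad
n^{O(L^{1-1/p}(\log^2n+\log(1/\varepsilon)))}\quad\text{if }a=1.$$

*(i) Testing. Given any $\alpha\in\mathcal A$, with suboptimality $\Delta=\mathrm{OPT}-D(\alpha)$, compute $\widehat\Delta$ such that*

$$\Delta\le\widehat\Delta\le(1+\varepsilon)\Delta+\varepsilon\,\mathrm{OPT}.$$

*(ii) Learning. Compute $\alpha\in\mathcal A$, a number $\widehat P$, intercepts $b$, and the exact training scores $EW$ of an array $W$, such that*

$$D(\alpha)\le\mathrm{OPT}\le P(W,b)\le\widehat P\le(1+\varepsilon)D(\alpha).$$

*For $a\ge1$ the algorithms are deterministic and $W$ is listed. For $a<1$ they succeed with probability at least $1-\varepsilon$. In that case the output includes a procedure that evaluates, within the same time bound, any entry of an array $\widetilde W$ with $\Omega(W-\widetilde W)\le\varepsilon\sqrt{\mathrm{OPT}}$.*

The proof is in Appendix G. It does not use [1, Theorem 2], whose condition needs a correction when there are many neighborhoods (Appendix J).

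## 6 Lower Bounds

The first bound shows that the exception at $a=1$ is intrinsic.

**Theorem 3.** *Let $a=1$. There are constants $\varepsilon_0,c>0$ such that approximating $\mathrm{OPT}$ within a factor $1+\varepsilon_0$ is NP-hard. Under ETH, it cannot be done in time $n^{O(1)}\exp(L^{1-1/p}/\log^cL)$. Both statements hold with one location and one message per sample.*

The proof is in Appendix H. The second bound shows that for $a<1$ the implicit output of Theorem 2 is necessary. It also separates Theorem 2 from every active set method.

**Proposition 1.** *Let $a<1$. For all large $L$ there is an instance with $L$ keywords and two messages on which every $(W,b)$ with $P(W,b)\le2\,\mathrm{OPT}$ has $2^{\Omega(L)}$ nonzero weights.*

The proof is in Appendix I.

## 7 Conclusion

Optimality in HTNL can be certified from both sides, and the model can be learned without an active set. The cost is quasi-polynomial for $a\ne1$. For $a=1$ it is subexponential, with an exponent that is optimal under ETH.

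These are worst-case results, and we make no claim of practical speed. An active set method can be faster when its set stays small. We do not determine whether polynomial time is possible for $a<1$, or how the complexity behaves as $a$ tends to $1$ from below.

## Appendix A: Proof of Lemma 1

(a) The term of $\omega(w)$ indexed by $v$ is

$$\prod_{j\in v}a|w_{j,1}|\prod_{j\notin v}(|w_{j,0}|^p+|w_{j,1}|^p)^{1/p}.$$

Summing over $v$ gives the product.

(b) By monotonicity, assume that $w$ is supported on subsets of $x$. We induct on $|x|$; the empty case is immediate. Write $x=x'\cup\{j\}$ with $j\notin x'$. For $u\subseteq x'$, put $w^0_u=|w_u|$ and $w^1_u=|w_{u\cup\{j\}}|$. Splitting the sum over $v$ according to whether $j\in v$, and using the triangle inequality, gives

$$
\omega(w)=\omega\big(((w^0)^p+(w^1)^p)^{1/p}\big)+a\,\omega(w^1)
\ge\omega\big(\psi(w^0,w^1)\big),
$$

where all operations are entrywise. Apply the induction hypothesis to $\psi(w^0,w^1)$, and then the two-point inequality to each entry. ∎

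## Appendix B: Proof of Lemma 2

The definition of $\rho$ gives $(w_0+w_1)/\rho\le\psi(w_0,w_1)$ for $w_0,w_1\ge0$. Lemma 1(b) with $r=1$ then yields $\|EW\|_\infty\le\Omega(W)$, which is the upper bound.

For the lower bound, work in a location containing a largest entry of $\sigma$, and drop the location index. On arrays supported in one location, $\Omega=\omega$.

Start with $I=\{1,\dots,N\}$, $J=\emptyset$, and an index $i$ with $|\sigma_i|=\|\sigma\|_\infty$. While some $i'\in I\setminus\{i\}$ has $|\sigma_{i'}|>|\sigma_i|/(2N)$, do the following:

1. Add to $J$ a keyword on which $x_i$ and $x_{i'}$ differ.
2. Split $I$ by that keyword and keep the smaller part.
3. Replace $i$ by whichever of $i,i'$ lies in that part.

Each step at least halves $|I|$, so $|J|\le\log_2N$. At the end, $I$ indexes exactly the messages that agree with $x_i$ on $J$, and

$$|\sigma_i|\ge(2N)^{-|J|}\|\sigma\|_\infty,\qquad\sum_{i'\in I\setminus\{i\}}|\sigma_{i'}|\le|\sigma_i|/2 .$$

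Let $w$ be the product array with the factors in the table below. Its normalized score on a message $x$ is the product over $j$ of the entries in the last two columns.

| Keyword $j$ | $(w_{j,0},w_{j,1})$ | $j\in x$ | $j\notin x$ |
|---|---|---|---|
| $J\cap x_i$ | $(0,1)$ | $1/\rho$ | $0$ |
| $J\setminus x_i$ | $(1,-1)$ | $0$ | $1$ |
| $x_i\setminus J$ | $(1,\tau)/Z$ | $1$ | $1/Z$ |
| all others | $(1,0)$ | $1/\rho$ | $1$ |

Thus $(Ew)_{i'}=0$ for $i'\notin I$, and $0\le(Ew)_{i'}\le(Ew)_i$ for $i'\in I$. Moreover $(Ew)_i\ge2^{-|J|}$. Lemma 1(a) gives $\omega(w)\le(2+a)^{|J|}$. Therefore

$$\theta(\sigma)\ge\frac{|\sigma_i|}{2\,(2(2+a))^{|J|}}\ge\frac{d\|\sigma\|_\infty}{Q}\ge\frac{\|\sigma\|_1}{Q}.$$

The inclusions follow by comparing support functions. ∎

## Appendix C: Proof of Lemma 3

Put $\lambda=L^{-1/q}$. Hölder's inequality gives

$$w_0+(a+\lambda)w_1\le(1+1/L)^{1/q}\psi(w_0,w_1).$$

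Since $q\ge2$, Lemma 1(b) implies

$$\sum_{u\subseteq x_i}(a+\lambda)^{|u|}|W_u|_G\le e^{1/q}\Omega(W)\le2\Omega(W).$$

Deleting all weights outside $\mathcal U_k$ therefore changes each score by at most $\varepsilon\Omega(W)/(2Q)$.

Let $\mathcal B'$ and $\theta'$ be the analogues of $\mathcal B$ and $\theta$ for arrays supported on $\mathcal U_k$. By Lemma 2,

$$\theta(\sigma)\le\theta'(\sigma)+\frac{\varepsilon}{2Q}\|\sigma\|_1\le\theta'(\sigma)+\frac\varepsilon2\theta(\sigma).$$

Hence $\theta\le(1+\varepsilon)\theta'$, which means $\mathcal B\subseteq(1+\varepsilon)\mathcal B'$. ∎

## Appendix D: Proof of Lemma 4

For $w_0,w_1\ge0$, put $h_0=Zw_0$ and $h_1=Zw_1/\tau$. Then

$$\psi(w_0,w_1)=(1-\pi')\big((1-\xi)h_0^p+\xi h_1^p\big)^{1/p}+\pi'h_1 .$$

By homogeneity, assume $(1-\pi)h_0+\pi h_1=1$. This defines a compact segment, parametrized by $z=h_1-h_0$. By (1),

$$\psi-1=(1-\pi')\Big[\big((1-\xi)h_0^p+\xi h_1^p\big)^{1/p}-\big((1-\xi)h_0+\xi h_1\big)\Big].$$

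The right side is continuous, and it is positive for $z\ne0$ by strict convexity. Near zero it equals $\frac12(1-\pi')(p-1)\xi(1-\xi)z^2+O(|z|^3)$. Hence $\psi\ge1+cz^2$ on the whole segment, for some $c\in(0,1]$.

Take $r=1+c$. For $y\ge0$, concavity of $y^c$ gives $y^r\le y(1+c(y-1))$. Consequently

$$(1-\pi)h_0^r+\pi h_1^r\le1+c\pi(1-\pi)z^2\le\psi\le\psi^r .$$

Now apply Lemma 1(b) with $m_0=(1-\pi)Z^r$ and $m_1=\pi(Z/\tau)^r$. ∎

## Appendix E: Proof of Lemma 5

The $i$th summand of $K$ is a composition of three contractions:

- restriction to $\{u:i(u)=i\}$, from $L^2(\mu)$ to $L^2(\mu_i)$;
- the conditional expectation $T_i$, from $L^2(\mu_i)$ to $L^2(\nu_i)$;
- multiplication by $(\nu_i/\nu)^p$, from $L^2(\nu_i)$ to $L^2(\nu)$.

The last is a contraction because $\nu(\nu_i/\nu)^{2p}\le\nu_i$. Thus $\|K\|\le N$.

For $A\subseteq x_i$, let

$$\chi_A(u)=\prod_{j\in A}\frac{\mathbf 1[j\in u]-\pi}{\sqrt{\pi(1-\pi)}},$$

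and define $\chi'_A$ in the same way with $\pi'$. These are orthonormal bases of $L^2(\mu_i)$ and $L^2(\nu_i)$. Independence across keywords gives $T_i\chi_A=\kappa^{|A|}\chi'_A$, where

$$\kappa=\sqrt{\frac{\pi'(1-\pi)}{\pi(1-\pi')}}$$

is the correlation of $\mathbf 1[j\in u]$ and $\mathbf 1[j\in v]$. By (1), $\pi'<\pi$, so $\kappa<1$.

Discard the terms with $|A|>m$ from every $T_i$. The resulting operator $K_m$ satisfies $\|K-K_m\|\le N\kappa^m$. It has the form $(K_mw)(v)=\sum_u\mu(u)k(v,u)w(u)$, where, with $i=i(u)$,

$$k(v,u)=\Big(\frac{\nu_i(v)}{\nu(v)}\Big)^p\sum_{A\subseteq x_i,\ |A|\le m}\kappa^{|A|}\chi_A(u)\chi'_A(v).$$

This kernel is bounded by $n^{O(m)}$ and can be computed in time $n^{O(m)}$. Since $\|w\|_\mu\le M\sqrt N$, some $m=O(\log(NM/\eta))$ makes the truncation error at most $\eta/2$.

Replace the sum over $u$ by the average of $\ell$ independent weighted samples, as in Section 4.4, and store the sampled points and values. For each $v$, the variance is at most $N^2M^2n^{O(m)}/\ell$. The expected squared $L^2(\nu)$ error is therefore at most $N^3M^2n^{O(m)}/\ell$. By Markov's inequality, $\ell=n^{O(\log(NM/\eta))}/\zeta$ samples give error at most $\eta/2$ with probability at least $1-\zeta$.

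For $K^*$, use the same kernel and sample $v$ instead. ∎

## Appendix F: Proof of Theorem 1

The case $\sigma=0$ is trivial. Otherwise normalize $\|\sigma\|_1=1$, so that $\theta:=\theta(\sigma)\in[1/Q,1]$.

For $a\ge1$, apply Lemma 3 with $\varepsilon/3$. Then maximize $\langle\sigma,EW\rangle$ within a factor $1+\varepsilon/3$ over arrays supported on $\mathcal U_k$ with $\Omega(W)\le1$. This is an explicit convex program of size $\mathcal T$. Return $f=EW$ and $\widetilde W=W$.

Now let $a<1$. Call a quantity *moderate* if it is at most $(Q/\varepsilon)^{O(1)}$. Put

$$\gamma=\frac{\varepsilon}{100Q^2},\qquad\delta=\frac\gamma N,\qquad B=\Big(\frac N\gamma\Big)^{1/(r-1)}.$$

Then $N$, $|S|$, $1/\gamma$, $1/\delta$ and $B$ are moderate.

**Step 1: a bounded convex problem.** Write $\Omega(h)$ for $\Omega(Rh)$, and let $c(u)=\sum_ie_i(u)\sigma_i\in\mathbb R^S$. By (3), $\langle\sigma,E(Rh)\rangle=\langle c,h\rangle_\mu$. Also $\|c(u)\|_1\le1$. Define

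$$\Omega_\delta(h)=\sum_v\nu(v)\big(\delta^p+(K|h|_G^p)(v)\big)^{1/p},\qquad
J(h)=\tfrac12\Omega_\delta(h)^2-\langle c,h\rangle_\mu .$$

Both functions are convex, because $K$ has nonnegative entries. Moreover $\Omega\le\Omega_\delta\le\Omega+\gamma$.

Choose $h^*$ with $\Omega(h^*)=\theta$ and $\langle c,h^*\rangle_\mu=\theta^2$. Applying Lemma 4 to each message gives $\sum_u\mu(u)|h^*(u)|_G^r\le N$. Obtain $h^\circ$ from $h^*$ by setting it to zero wherever $|h^*(u)|_G>B$. This does not increase $\Omega$, and it changes $\langle c,h^*\rangle_\mu$ by at most $NB^{1-r}=\gamma$. Thus $h^\circ$ lies in the box

$$\mathcal H=\{h:\|h(u)\|_\infty\le B\text{ for all }u\},$$

and

$$J(h^\circ)\le\tfrac12(\theta+\gamma)^2-\theta^2+\gamma\le-\tfrac12\theta^2+3\gamma.\tag{4}$$

**Step 2: approximate subgradients.** For $h\in\mathcal H$, put $z=K|h|_G^p$ and $y=(\delta^p+z)^{-1/q}$. Let $\operatorname{sgn}(h(u))$ have blocks $h(u)_g/\|h(u)_g\|_2$, with zero blocks left at zero. A subgradient of $J$ in $L^2(\mu;\mathbb R^S)$ is

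$$\nabla(u)=\Omega_\delta(h)\,(K^*y)(u)\,|h(u)|_G^{p-1}\operatorname{sgn}(h(u))-c(u).\tag{5}$$

We have $0\le y\le1/\delta$, $\|K\|\le N$ and $|h(u)|_G\le|S|B$. Hence $\|z\|_\nu$, $\Omega_\delta(h)$ and $\|K^*y\|_\mu$ are moderate. Fix a moderate $H\ge1$ that bounds both the diameter of $\mathcal H$ and $\|\nabla\|_\mu$ on $\mathcal H$.

Given a procedure that evaluates $h$, and an accuracy $\eta$, do the following.

1. Use Lemma 5 to find $\hat z$ with $\|\hat z-z\|_\nu\le\eta$. Replace $\hat z$ by its positive part, which does not increase the error.
2. Put $\hat y=(\delta^p+\hat z)^{-1/q}$, which is at most $1/\delta$. Use Lemma 5 to approximate $K^*\hat y$ within $\eta$.
3. Estimate $\sum_v\nu(v)(\delta^p+\hat z(v))^{1/p}$ within $\eta$ by sampling. The variance is moderate.

On $[0,\infty)$, the maps $z\mapsto(\delta^p+z)^{-1/q}$ and $z\mapsto(\delta^p+z)^{1/p}$ are $\delta^{-3}$-Lipschitz. Substituting these estimates into (5) therefore gives a function $\widehat\nabla$ whose $L^2(\mu)$ error is a moderate multiple of $\eta$. Choose $\eta$, with $1/\eta$ moderate, so that this error is at most $\gamma/H$.

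**Step 3: descent.** Put $\lambda=\gamma/(2H^2)$ and $m=\lceil H^4/\gamma^2\rceil$. Starting from $h_0=0$, let $h_{l+1}$ be $h_l-\lambda\widehat\nabla_l$ with every coordinate clipped to $[-B,B]$. Clipping is the orthogonal projection onto $\mathcal H$, and $\|\widehat\nabla_l\|_\mu\le2H$. Thus

$$\|h_{l+1}-h^\circ\|_\mu^2\le\|h_l-h^\circ\|_\mu^2-2\lambda\big(J(h_l)-J(h^\circ)-\gamma\big)+4\lambda^2H^2 .$$

Sum over $0\le l<m$. By convexity and (4), the average $\bar h$ of these iterates satisfies

$$J(\bar h)\le J(h^\circ)+3\gamma\le-\tfrac12\theta^2+6\gamma.\tag{6}$$

The update at $u$ uses only $h_l(u)$, $c(u)$, one stored number, and the value at $u$ of one stored function. We can therefore evaluate $h_l(u)$ by replaying $l$ updates at the single point $u$, so the sampling costs do not compound across iterations.

Each iteration uses fresh samples, and each estimate is given failure probability $\zeta/(3m+d+1)$. The total time, including the estimates in Step 4, is $n^{O(\Lambda)}\zeta^{-O(1)}$.

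**Step 4: an exactly feasible output.** Since $\langle c,\bar h\rangle_\mu\le\theta\,\Omega_\delta(\bar h)$, inequality (6) gives $(\Omega_\delta(\bar h)-\theta)^2\le12\gamma$. Hence $1/(2Q)\le\Omega_\delta(\bar h)\le2$.

Put $\overline W=R\bar h$. By sampling in (3), and as in Step 2, find a rational vector $\hat f$ and a rational number $A$ with

$$\|\hat f-E\overline W\|_\infty\le\gamma/Q,\qquad \Omega_\delta(\bar h)+\gamma\le A\le\Omega_\delta(\bar h)+2\gamma .$$

By Lemma 2, $\hat f=E(\overline W+W')$ for some $W'$ with $\Omega(W')\le\gamma$.

Return $f=\hat f/A$ and $\widetilde W=\overline W/A$. The array $W=(\overline W+W')/A$ satisfies $EW=f$, $\Omega(W)\le1$ and $\Omega(W-\widetilde W)\le2Q\gamma\le\varepsilon$.

Finally, $\langle\sigma,\hat f\rangle\ge\langle c,\bar h\rangle_\mu-\gamma$ and $A^2/2\le\Omega_\delta(\bar h)^2/2+5\gamma$. Together with (6), these give

$$\langle\sigma,\hat f\rangle\ge\tfrac12(A^2+\theta^2-24\gamma).$$

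By the arithmetic–geometric mean inequality and $\gamma\le\varepsilon\theta^2/100$,

$$\langle\sigma,f\rangle\ge\sqrt{\theta^2-24\gamma}\ge\frac{\theta}{1+\varepsilon}.\qquad∎$$

## Appendix G: Proof of Theorem 2

We prove the statements with $O(\varepsilon)$ in place of $\varepsilon$; rescaling then gives the theorem. Assume for now that all calls to Theorem 1 succeed.

**Bounds on the values.** The set $\mathcal A$ is closed under multiplication by scalars in $[0,1]$. Hence, for $\lambda\ge1$ and any $\Phi$ homogeneous of degree two,

$$\max_{\mathcal A}\big(\|\alpha\|_1-\lambda\Phi(\alpha)\big)\ge\lambda^{-1}\max_{\mathcal A}\big(\|\alpha\|_1-\Phi(\alpha)\big).$$

We have $\theta_k\le\theta$, and Lemma 2 gives $\beta\|\sigma\|_2^2\le\varepsilon^2\theta(\sigma)^2$ and $\theta(\sigma)^2\le d\|\sigma\|_2^2$. It follows that

$$\frac{\mathrm{OPT}}{1+\varepsilon^2}\le D_k^*\le D_0^*\le\frac d\beta\,\mathrm{OPT}.\tag{7}$$

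The function $\lambda\mapsto D_k(\lambda\alpha_k)$ attains its maximum over $[0,1]$ at $1$. Its derivative there is nonnegative, which gives

$$\theta_k(\sigma_k)^2+\beta\|\sigma_k\|_2^2\le2D_k^*.\tag{8}$$

If $\mathrm{OPT}=0$, then (7) and (8) give $\sigma_0=0$, and the algorithm stops at once.

**Number of rounds.** Suppose that round $k$ does not stop, and let $\Gamma=\theta_{k+1}^2-\theta_k^2\ge0$. Then $\Gamma(\sigma_k)>\varepsilon D_k^*$. Optimality of $\alpha_k$ and the quadratic term in $D_k$ give

$$D_k^*-D_{k+1}^*\ge\tfrac\beta2\|\sigma_{k+1}-\sigma_k\|_2^2+\tfrac12\Gamma(\sigma_{k+1}).$$

By (8), both points lie in the Euclidean ball of radius $\varrho=\sqrt{2D_k^*/\beta}$. Since $\mathcal B\subseteq[-1,1]^d$, the function $\Gamma$ is $4d\varrho$-Lipschitz on that ball. So either $\Gamma(\sigma_{k+1})\ge\varepsilon D_k^*/2$ or $\|\sigma_{k+1}-\sigma_k\|_2\ge\varepsilon D_k^*/(8d\varrho)$. In both cases,

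$$D_{k+1}^*\le\Big(1-\frac{\beta^2\varepsilon^2}{256d^2}\Big)D_k^* .$$

By (7), there are at most $(Q/\varepsilon)^{O(1)}$ rounds. Impose this as a limit on the number of rounds, and give each call to Theorem 1 a failure probability $(\varepsilon/Q)^{\Theta(1)}$ small enough for a union bound. The total time is $\mathcal T$.

**Dual solution.** At termination, Theorem 1, the stopping rule and (8) give

$$\theta(\sigma_k)^2\le(1+\varepsilon)^2\big(\theta_k(\sigma_k)^2+\varepsilon D_k^*\big)\le\theta_k(\sigma_k)^2+8\varepsilon D_k^*.$$

Thus $D(\alpha_k)\ge(1-4\varepsilon)D_k^*$.

**Primal solution.** Write $\mathcal L(f,b)$ for the loss term of $P$ when the normalized scores are $f$. The Fenchel dual of the program in Step 2 of Algorithm 1 is the quadratic program

$$D_k^*=\min_{\lambda,z,b}\ \mathcal L\Big(\sum_{f\in F_k}\lambda_ff+z,\ b\Big)+\tfrac12\|\lambda\|_1^2+\frac{\|z\|_2^2}{2\beta}.$$

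Solve it, and output $b$ and the scores $\sum_f\lambda_ff+z$. Each $f$ is realized by the array of norm at most $1$ from Theorem 1. By Lemma 2, $z$ is realized by an array of norm at most $Q\|z\|_2=\varepsilon\|z\|_2/\sqrt\beta$. The corresponding linear combination $W$ has exactly the output scores. By Cauchy–Schwarz,

$$\Omega(W)^2\le(1+\varepsilon^2)\big(\|\lambda\|_1^2+\|z\|_2^2/\beta\big).$$

Hence $P(W,b)\le\widehat P:=(1+\varepsilon^2)D_k^*\le(1+O(\varepsilon))D(\alpha_k)$.

Let $\widetilde W=\sum_f\lambda_f\widetilde W^f$, where $\widetilde W^f$ is the array returned with $f$. Then

$$\Omega(W-\widetilde W)\le\varepsilon\big(\|\lambda\|_1+\|z\|_2/\sqrt\beta\big)\le2\varepsilon\sqrt{D_k^*}=O(\varepsilon)\sqrt{\mathrm{OPT}}.$$

For $a\ge1$, minimize $\Omega$ within a factor $1+\varepsilon$ over the arrays on $\mathcal U_k$ that have the output scores, with $\mathcal U_k$ as in Lemma 3. By that lemma, this lists a solution while increasing $\widehat P$ by a factor $1+O(\varepsilon)$. This proves (ii).

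**The test.** Given $\alpha$, compute $\widehat P$ by (ii), and compute $f$ by applying Theorem 1 to $\sigma(\alpha)$. Put

$$\widehat\Delta=\widehat P-\|\alpha\|_1+\tfrac12(1+\varepsilon)^2\langle\sigma(\alpha),f\rangle^2 .$$

Then $0\le\widehat\Delta-\Delta\le O(\varepsilon)(\mathrm{OPT}+\Theta(\alpha)^2)$. Also

$$\mathrm{OPT}\ge D(\alpha/2)=\tfrac12D(\alpha)+\tfrac18\Theta(\alpha)^2,$$

so $\Theta(\alpha)^2\le4(\mathrm{OPT}+\Delta)$. This proves (i). ∎

## Appendix H: Proof of Theorem 3

We use two published results.

- By Dinur's quasi-linear PCP theorem [17], there are a constant $\delta\in(0,1)$ and a polynomial-time reduction that maps a 3-CNF formula with $m_0$ clauses to one with $m\le m_0\operatorname{polylog}m_0$ clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment satisfies at most $(1-\delta)m$ clauses of the image.
- Under ETH, 3-SAT with $m_0$ clauses has no $2^{o(m_0)}$-time algorithm [18].

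**The instance.** Take a formula produced by the reduction and add one unused variable, giving $\ell\le3m+1$ variables. Give variable $j$ its own block $V_j$ of

$$k=\big\lceil\big(4\ell(16/\delta)^p/\delta\big)^{q-1}\big\rceil$$

keywords. Then $L\le|V|=\ell k=O(m^q)$. A conjunction $u$ defines the assignment $z_j(u)=\mathbf 1[u\cap V_j=\emptyset]$.

Expand the number of satisfied clauses as $\operatorname{sat}(z)=\sum_A\gamma_A\prod_{j\in A}z_j$. The coefficients are integers with $\sum_A|\gamma_A|\le9m$. For each $A$, create $|\gamma_A|$ samples with label $\operatorname{sign}\gamma_A$, each consisting of the single message $V\setminus\bigcup_{j\in A}V_j$. Add $\operatorname{sat}(1,\dots,1)$ negative samples consisting of the empty message.

There are $M\le10m$ samples, and their labels sum to zero. The array $c_u=\sum_ty_t\phi_u(X_t)$ satisfies

$$c_\emptyset=0,\qquad c_u=\operatorname{sat}(z(u))\quad(u\ne\emptyset).$$

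Set $C=1/M$. Since $a=1$, we have $\omega(w)\ge\|w\|_1$. Hence $\Theta$ is $1$-Lipschitz for $\|\cdot\|_1$, and $\Theta\le1$ on $\mathcal A$. Replacing any $\alpha\in\mathcal A$ by the feasible point $C\mathbf 1$ thus increases $\|\alpha\|_1$ by at least as much as it increases $\Theta^2/2$. Therefore

$$\mathrm{OPT}=1-\frac{\vartheta^2}{2M^2},\qquad\text{where }\vartheta=\max_{\omega(w)\le1}\langle c,w\rangle .$$

**Unsatisfiable case.** Here $\vartheta\le\|c\|_\infty\le(1-\delta)m$.

**Satisfiable case.** Take a satisfying assignment $z^*$ in which the unused variable is $0$, and put $\lambda=16/(\delta k)$. Form $u$ by including each keyword of each block with $z^*_j=0$ independently with probability $\lambda/(1+\lambda)$. Let $w$ be the law of $u$.

Such a block is missed with probability $(1+\lambda)^{-k}\le\delta/16$. A clause contributes to $c_u$ unless $u$ misses one of at most four such blocks: those of its own variables and that of the unused variable. Hence $\langle c,w\rangle\ge(1-\delta/4)m$.

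By Lemma 1(a) and $(p-1)(q-1)=1$,

$$\omega(w)\le\Big(\frac{\psi(1,\lambda)}{1+\lambda}\Big)^{\ell k}\le\exp(\ell k\lambda^p)\le e^{\delta/4}.$$

Thus $\vartheta\ge(1-\delta/2)m$.

**Conclusion.** The two cases are separated by known thresholds for $\mathrm{OPT}\le1$ that differ by at least

$$\frac{(1-\delta/2)^2-(1-\delta)^2}{200}\ge\frac{\delta}{800}.$$

This proves NP-hardness with $\varepsilon_0=\delta/2000$. Moreover, $n=m_0^{O(1)}$ and $L^{1/q}\le m_0\operatorname{polylog}m_0$. For $c$ large enough, the running time in the theorem would therefore be $2^{o(m_0)}$. ∎

## Appendix I: Proof of Proposition 1

Take one location, $C=1$ and $|V|=L$. The positive sample is the single message $V$, and the negative sample is the empty message. After minimizing over $b$, the loss is $\max\{0,2-\sum_{u\ne\emptyset}W_u\}$.

The array $R_V$ has $\omega(R_V)=1$ by Lemma 1(a), and $\sum_{u\ne\emptyset}R_V(u)\ge\rho^L-1$. Rescaling it shows that $\mathrm{OPT}\le2/(\rho^L-1)^2$.

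Suppose that $P(W,b)\le2\,\mathrm{OPT}$ and that $L$ is large. Then $\sum_u|W_u|\ge1$ and $\omega(W)\le4\rho^{-L}$. Let $\mathcal U$ be the support of $W$. By (2), Hölder's inequality and Lemma 4,

$$1\le\sum_{u\in\mathcal U}|W_u|\le\rho^L\mu_V(\mathcal U)^{1-1/r}\omega(W)\le4\mu_V(\mathcal U)^{1-1/r}.$$

So $\mu_V(\mathcal U)$ is at least a positive constant. Every point has $\mu_V$-mass at most $\max\{\pi,1-\pi\}^L$, and hence $|\mathcal U|$ is exponential in $L$. ∎

## Appendix J: The Earlier Condition with Many Neighborhoods

Condition (14) of [1] places the maximum over neighborhoods outside the sum over descendants. We read its index sets as in [2] and [1, Appendix E], so that $u$ ranges over the minimal inactive sets. Its left side is then

$$\max_g\max_u\sum_{v\supseteq u}\frac{\sum_{s\in g}\big(\sum_t\alpha_{s,t}y_{s,t}\phi_v(X_{s,t})\big)^2}{\big(a^{|u|}(1+a)^{|v|-|u|}\big)^2}.$$

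In this form the condition is not sufficient.

Take two disjoint sets of $m$ keywords. For each pair $(j,j')$ with one keyword from each set, create a location that is its own neighborhood. Its positive sample has the messages $\{j,j'\}$ and $\emptyset$. Its negative sample has the messages $\{j\}$ and $\{j'\}$.

On the active set $\{\emptyset\}$, the point $\alpha=C\mathbf 1$ is exactly optimal, with value $2Cm^2$. The displayed quantity equals $C^2/(a+a^2)^2$, so the condition asserts a gap of at most $C^2/(2(a+a^2)^2)$.

Now give each location weight $w$ on its own pair. The penalty is $\Omega=wm^2a_m$, where

$$a_m=a^2+2am^{-1/q}+m^{-2/q}\longrightarrow a^2.$$

For large $m$, the choice $w=C/(ma_m)^2$ gives objective value $2Cm^2-C^2/(2a_m^2)$. The true gap is therefore at least $C^2/(2a^4)-o(1)$, which exceeds the asserted bound.
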